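# Reliable Updates for Shifted Linear Systems with Inexact Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-shift Krylov methods solve $s$ systems $(A+\alpha_iI)x_i=b$ with the matrix–vector products needed for one. When the products are computed in low precision, the residuals drift apart, and the usual remedy is to refine each system separately. We show how error feedback avoids this, in a model where cheap products have normwise relative error $u\le1$ and all other operations are exact. Let $A$ be hermitian positive semidefinite with a known bound $\|A\|\le L$, let the shifts be positive, and let $\kappa=L/\min_i\alpha_i\ge1$. Our method stores $O(s)$ vectors and reaches relative residual $\varepsilon$ in all systems with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ cheap products and

$$O\Big(1+\Big[\sqrt{u\kappa}+\frac{s}{\log(2+s^2/(u\kappa))}\Big]\log\frac\kappa\varepsilon\Big)$$

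exact ones. If the shifts are distinct and within a factor of two of each other, and $\kappa\ge324s^2$, then as $\varepsilon\to0$ both the exact and the total count are optimal up to absolute constants among deterministic methods that work in every dimension. We also prove upper bounds for positive real systems and, for sufficiently small $u$, for general matrices with complex shifts outside the field of values of $-A$.

**Key words.** shifted systems, mixed precision, inexact Krylov methods, reliable updates, lower bounds, QCD

**AMS subject classifications.** 65F10, 65Y20, 81T25

## 1. Introduction

Let $A\in\mathbf C^{n\times n}$ with $\|A\|\le L$, and let $\alpha_1,\dots,\alpha_s$ be distinct shifts. For the family

$$(A+\alpha_iI)x_i=b,\qquad i=1,\dots,s,\tag{1}$$

we want approximations satisfying

$$\|b-(A+\alpha_iI)x_i\|\le\varepsilon\|b\|,\qquad i=1,\dots,s,\tag{2}$$

where $0<\varepsilon\le\frac12$ and norms are Euclidean. Multi-shift methods obtain all $x_i$ from one sequence of products with $A$. They rely on the residuals being colinear. Frommer and Glässner [9] showed how to enforce this property in restarted GMRES, and Jegerlehner [10] used it for methods with short recurrences.

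On current hardware, products in low precision are much cheaper than accurate ones. We model this by two kinds of product. An *exact product* returns $Av$. A *cheap product* returns any vector $w$ with

$$\|w-Av\|\le uL\|v\|,\tag{3}$$

where $0<u\le1$. The error may depend on $v$ and on the history in any way. As in the theory of inexact Krylov methods, all other operations are exact.

For one system, iterative refinement and reliable updates [4, 15] reach full accuracy with few exact products. For (1) they meet a well-known obstacle in lattice quantum chromodynamics (QCD). The errors in (3) enter each system with different weights, so the true residuals are no longer colinear. Updating the residual of one system does not keep the others from stalling, and production codes finish by refining the systems one at a time [1, 5]. For comparable shifts and small $\varepsilon$, this multiplies the number of cheap products by about $s$.

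Osborn [13] restores a common residual by divided differences. The new residual grows rapidly with $s$, and he reports breakdown in double precision with five or six shifts. Relaxation strategies [2, 14, 17] admit inaccurate products late in the iteration, but need accuracy of order $\varepsilon$ at its start.

We show that the savings of multi-shift methods and of mixed precision can be had together. Let $\mathcal A_1$ be the class of matrices with $\|A\|\le L$ and $\mathrm{Re}\langle Ax,x\rangle\ge0$ for all $x$, and let $\mathcal A_2$ consist of its hermitian members. For positive shifts we order $\alpha_1<\dots<\alpha_s$ and assume $\kappa=L/\alpha_1\ge1$. The positive real families of [9] are of this form with $A\in\mathcal A_1$, once a multiple of the identity is moved into the shifts. For $A\in\mathcal A_d$, Theorem 3.3 achieves (2) with $O(\kappa^{1/d}\log(\kappa/\varepsilon))$ cheap products, independently of $s$, and $O(1+\Phi_d\log(\kappa/\varepsilon))$ exact products, where

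$$\Phi_d=(u\kappa)^{1/d}+\frac{s}{\log\big(2+s^d/(u\kappa)\big)}.\tag{4}$$

No condition such as $u\kappa<1$ is needed. If $u\kappa\ge s^d$, both counts have the same order as for a single system.

For $d=2$, $\alpha_s\le2\alpha_1$ and $\kappa\ge324s^2$, we prove matching lower bounds for deterministic methods as $\varepsilon\to0$. If moreover $u\kappa\to0$ with $\log s=o(\log(1/(u\kappa)))$, a variant of the method attains even the leading constants (Corollary 4.4).

The method does not try to restore colinearity. It occasionally measures one linear combination of the past errors by an exact product, and then cancels the effect of that combination on all $s$ systems by perturbing later steps. A determinant bounds the number of measurements.

Several ingredients come from elsewhere. The underlying recurrences are semi-iterative methods [8]. Feeding errors back so that their transform has prescribed zeros is the noise shaping of sigma–delta modulation [6]. Measurements triggered by a covariance matrix appear in [16], and our determinant count is analogous to the data-rate theorem of control theory [11]. The lower bounds use a resisting oracle in the manner of [12], built from creation operators as in [18]. For recent lower bounds on single systems with exact products, see [3, 7].

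Section 2 develops the update procedure, section 3 proves convergence, and section 4 proves the lower bounds. Section 5 relates the results to QCD.

## 2. Reliable updates

Call a vector $\eta$ *accessible* if we hold a pair $(v,w)$ with $\eta=w-Av$. The error of a cheap product is accessible, and so is any explicitly known vector $y$, through $(0,y)$. Linear combinations of accessible vectors are accessible without any product. One exact product makes an accessible vector explicit.

A *corrector* receives accessible vectors $\eta_0,\dots,\eta_{N-1}$ one at a time. On receiving $\eta_j$ it returns an explicit vector $f_j$. Later inputs may depend on earlier outputs.

We will see that the corrected errors $e_j=\eta_j+f_j$ reach the $s$ residuals through a matrix $\sum_je_ja_j\in\mathbf C^{n\times s}$, where the rows $a_j\in\mathbf C^{1\times s}$ are known in advance. This matrix must be made tiny, while the $e_j$ stay small enough not to destabilize the iteration. The following corrector does both. We write $\preceq$ for the semidefinite order.

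**Algorithm 2.1.** *Shifted reliable update* $(a_0,\dots,a_{N-1},\varepsilon,\theta)$, with $0<\theta<1$.

Initialize $\lambda=\theta^{-2}-1$, $\;G=\varepsilon^2I+\sum_ja_j^*a_j$, $\;U=0\in\mathbf C^{s\times s}$ and $Y=Z=\Xi=0\in\mathbf C^{n\times s}$.

On receiving $\eta_j$ as a pair $(v,w)$, set $a=a_j$, $f_j=0$, $t=1$, and repeat the following steps.

1. Let $\tau$ be the largest number in $[0,t]$ with $U+\tau a^*a\preceq\lambda(G-\tau a^*a)$.
2. *Advance.* Set
$$U\leftarrow U+\tau a^*a,\quad G\leftarrow G-\tau a^*a,\quad Y\leftarrow Y+\tau va,\quad Z\leftarrow Z+\tau wa,$$
$$f_j\leftarrow f_j+\tau\Xi a^*,\quad t\leftarrow t-\tau.$$
3. If $t=0$, return $f_j$.
4. *Measure.* Choose $c$ with $Uc=\lambda Gc$ and $c^*Uc=1$, and put $\ell=c^*U$. Compute $y=Zc-A(Yc)$ by one exact product. Set
$$Y\leftarrow Y-(Yc)\ell,\quad Z\leftarrow Z-(Zc)\ell,\quad\Xi\leftarrow\Xi-\lambda yc^*,\quad U\leftarrow U-\ell^*\ell.$$

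Here $Z-AY$ is the part of the accumulated error that has not been measured, and $\Xi$ encodes the corrections still to be delivered. The times of measurement and the vectors $c$ depend only on the scalar input data.

**Lemma 2.1.** *Algorithm 2.1 is well defined and uses at most*

$$\frac{\log\det\big(I+\varepsilon^{-2}\sum_ja_j^*a_j\big)}{\log\theta^{-2}}\tag{5}$$

*exact products. The vectors $e_j=\eta_j+f_j$ satisfy*

$$\sum_j\|e_j\|^2+\varepsilon^{-2}\Big\|\sum_je_ja_j\Big\|_F^2\le\theta^{-2}\sum_j\|\eta_j\|^2.\tag{6}$$

*Proof.* Throughout, $G\succeq\varepsilon^2I$ and $U\preceq\lambda G$. If step 4 is reached, then $\lambda G-U$ is singular, since otherwise $\tau$ was not maximal. A null vector $c$ has $c^*Uc=\lambda c^*Gc>0$, so it can be normalized as required. Note that $\ell=\lambda c^*G$ and $\ell c=1$.

To each advance associate the current input $\eta=w-Av$ and the vector $e=\eta+\Xi a^*$. Summing over the advances and measurements made so far, define

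$$\mathcal E=\sum\tau\|e\|^2,\qquad\mathcal N=\sum\tau\|\eta\|^2,\qquad\mathcal Y=\sum\|y\|^2,\qquad R=\sum\tau ea,$$

and put $E=Z-AY$. We claim that at all times

- (i) $R=E-\Xi G$;
- (ii) $\mathcal E+\mathrm{tr}(\Xi G\Xi^*)-2\,\mathrm{Re}\,\mathrm{tr}(\Xi E^*)=\mathcal N+\lambda\mathcal Y$;
- (iii) $E=KX$ and $U=X^*X$ for some matrices $K,X$ with $\|K\|_F^2=\mathcal N-\mathcal Y$.

All three hold initially.

An advance adds $\tau\eta a$ to $E$ and subtracts $\tau\Xi a^*a$ from $\Xi G$, which preserves (i). With $\phi=\Xi a^*$, the left side of (ii) increases by

$$\tau\big(\|\eta+\phi\|^2-\|\phi\|^2-2\,\mathrm{Re}\,\eta^*\phi\big)=\tau\|\eta\|^2.$$

For (iii), append the column $\sqrt\tau\,\eta$ to $K$ and the row $\sqrt\tau\,a$ to $X$.

In a measurement $y=Ec$, and both $E$ and $\Xi G$ decrease by $y\ell$. This preserves (i). The new $E$ annihilates $c$, so $\mathrm{tr}(\Xi E^*)$ decreases by $y^*\Xi\ell^*$, with the old $\Xi$. The term $\mathrm{tr}(\Xi G\Xi^*)$ changes by $-2\,\mathrm{Re}(y^*\Xi\ell^*)+\lambda\|y\|^2$. This gives (ii). Finally, $\xi=Xc$ is a unit vector with $K\xi=y$ and $\xi^*X=\ell$. Replacing $K$ by $K(I-\xi\xi^*)$ and $X$ by $(I-\xi\xi^*)X$ preserves (iii).

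We now count the measurements. An advance leaves $U+G$ unchanged. In a measurement $(U+G)c=(1+1/\lambda)\ell^*$, so $\det(U+G)$ is multiplied by

$$1-\ell(U+G)^{-1}\ell^*=1-\frac\lambda{1+\lambda}=\theta^2.$$

By (iii), $U\succeq0$, so $\det(U+G)\ge\varepsilon^{2s}$ at all times. This proves (5) and shows that the loops terminate.

By (i), (ii), (iii) and $\|XG^{-1/2}\|^2\le\lambda$,

$$\mathcal E+\|RG^{-1/2}\|_F^2=\mathcal N+\lambda\mathcal Y+\|KXG^{-1/2}\|_F^2\le\mathcal N+\lambda\mathcal Y+\lambda(\mathcal N-\mathcal Y)=\theta^{-2}\mathcal N.$$

The numbers $\tau$ belonging to one input sum to one, and $e_j$ is the corresponding convex combination of the vectors $e$. At the end, therefore, $\mathcal N=\sum\|\eta_j\|^2$, $\mathcal E\ge\sum\|e_j\|^2$, $R=\sum e_ja_j$ and $G=\varepsilon^2I$. This is (6). □

When $u\kappa$ is large, the iteration is very sensitive to slowly varying errors, and these must be suppressed too. We identify a sequence with its generating function $v(z)=\sum v_jz^j$ and write $\|v\|_{\ell^2}^2=\sum\|v_j\|^2$. For an integer $k\ge1$ let

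$$H(z)=\frac{k(1-z)}{1+k(1-z)}.$$

Note that $0<|H(z)|<1$ for $|z|<1$.

**Lemma 2.2.** *Let $p\ge0$ be an integer, $0<\theta<1$, and $|\zeta_i|<1$ for $i=1,\dots,s$. There is a corrector such that $\eta+f\equiv H^pq\pmod{z^N}$ for a vector polynomial $q$ of degree less than $N$ with*

$$\|q\|_{\ell^2}^2+\varepsilon^{-2}\sum_i\|q(\zeta_i)\|^2\le\big(4^p\theta^{-1}\|\eta\|_{\ell^2}\big)^2.\tag{7}$$

*It uses at most*

$$\frac{pN}k+\frac1{\log\theta^{-2}}\sum_{i=1}^s\log\Big(1+\frac1{\varepsilon^2(1-|\zeta_i|^2)}\Big)\tag{8}$$

*exact products. It stores $O(s+p)$ vectors and performs $O(s+p)$ vector operations per input and per exact product.*

*Proof.* For $p=0$, use Lemma 2.1 with $a_j=(\zeta_1^j,\dots,\zeta_s^j)$ and $q=e$, and apply Hadamard's inequality to (5).

For $p\ge1$ we use induction. Divide the indices into blocks $I_m=\{mk,\dots,mk+k-1\}$. After each complete block, compute the mean $\bar\eta_m$ of its inputs by one exact product. With $\bar\eta_{-1}=0$, define for $j\in I_m$

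$$\hat f_j=-\bar\eta_{m-1},\qquad\hat e_j=\eta_j+\hat f_j,\qquad\sigma_j=\frac1k\sum_{l\le j}\hat e_l.$$

The last sum telescopes:

$$k\sigma_j=\sum_{l\in I_m,\;l\le j}\eta_l+(mk+k-1-j)\,\bar\eta_{m-1}.$$

Let $\beta_m=k^{-1}\sum_{l\in I_m,\,l<N}\|\eta_l\|$ and $\beta_{-1}=0$. Then $\|\hat f_j\|\le\beta_{m-1}$ and $\|\sigma_j\|\le\beta_m+\beta_{m-1}$. By the Cauchy–Schwarz inequality, $k\sum_m\beta_m^2\le\|\eta\|_{\ell^2}^2$. So $\hat e$ and $\sigma$ both have norm at most $2\|\eta\|_{\ell^2}$.

The vector $\eta'_j=\hat e_j+\sigma_j$ is accessible as soon as $\eta_j$ is, and $\|\eta'\|_{\ell^2}\le4\|\eta\|_{\ell^2}$. Since $1/H=1+1/(k(1-z))$, we have $\hat e\equiv H\eta'$. Pass $\eta'$ to the corrector for $p-1$, call its output $f'$, and return the coefficients of $f=\hat f+Hf'$. Those of $Hf'$ obey a first-order recurrence. Then

$$\eta+f\equiv H(\eta'+f')\equiv H^pq.$$

This level adds at most $N/k$ exact products, $O(1)$ vectors, and $O(1)$ vector operations per input. □

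## 3. Convergence

A stationary semi-iterative method is described by a function $\chi(z)=\sum\chi_jz^j$, analytic for $|z|<1$, with $\chi_0\ne0$. Put

$$\alpha(z)=\chi(z)/z,\qquad P(z)=\chi(z)I+zA=z\,(A+\alpha(z)I).$$

We make two assumptions. First, $\alpha_i=\alpha(\zeta_i)$ with $0<|\zeta_i|<1$. Second, $P(z)$ is nonsingular and

$$\|H(z)^pP(z)^{-1}\|\le M\qquad\text{for }|z|<1.\tag{9}$$

Write $H^p=\sum h_jz^j$.

**Algorithm 3.1.** *Mixed precision shifted iteration* $(\chi,k,p,M,N,\varepsilon)$.

1. Set $v_0=h_0b/\chi_0$. Initialize the corrector of Lemma 2.2 with $\theta=2\cdot4^puLM$.
2. For $j=0,\dots,N-1$, compute a cheap product $w_j=Av_j+\eta_j$, pass $(v_j,w_j)$ to the corrector to obtain $f_j$, and set
$$\chi_0v_{j+1}=h_{j+1}b-\sum_{l=1}^{j+1}\chi_lv_{j+1-l}-w_j-f_j.$$
3. Return $x_i=H(\zeta_i)^{-p}\sum_{j=0}^N\zeta_i^{j+1}v_j$ for $i=1,\dots,s$.

The $x_i$ are accumulated during the iteration. If $\chi$ is rational of bounded degree, the sum in step 2 is evaluated by a short recurrence, and $O(s+p)$ vectors suffice in all.

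**Theorem 3.1.** *Under the two assumptions above, let $\theta=2\cdot4^puLM<1$. Then Algorithm 3.1 uses $N$ cheap products and at most (8) exact products, and*

$$\frac{\|b-(A+\alpha_iI)x_i\|}{\|b\|}\le\varepsilon+\frac{2M\|P(\zeta_i)\|}{|H(\zeta_i)|^p\sqrt{1-|\zeta_i|^2}}\,|\zeta_i|^{N+1}.\tag{10}$$

*The bound (10) also holds, with no condition on $u$, if every product is exact and $f_j=0$.*

*Proof.* By the recurrence and Lemma 2.2,

$$Pv\equiv H^pb-z(\eta+f)\equiv H^p(b-zq)\pmod{z^{N+1}}.$$

Since $P(0)$ is nonsingular, $v_0,\dots,v_N$ are the first Taylor coefficients of

$$\tilde v=H^pP^{-1}(b-zq).$$

Parseval's identity and (9) give $\|\tilde v\|_{\ell^2}\le M(\|b\|+\|q\|_{\ell^2})<\infty$. By (7) and (3),

$$\|q\|_{\ell^2}\le4^p\theta^{-1}\|\eta\|_{\ell^2}\le\frac{\|\tilde v\|_{\ell^2}}{2M}.$$

Hence $\|\tilde v\|_{\ell^2}\le2M\|b\|$ and $4^p\theta^{-1}\|\eta\|_{\ell^2}\le\|b\|$. Now (7) yields $\|q(\zeta_i)\|\le\varepsilon\|b\|$.

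Evaluating $P\tilde v=H^p(b-zq)$ at $\zeta_i$, we obtain

$$b-(A+\alpha_iI)x_i=\zeta_iq(\zeta_i)+H(\zeta_i)^{-p}P(\zeta_i)\sum_{j>N}\zeta_i^j\tilde v_j.$$

The Cauchy–Schwarz inequality gives (10). With exact products the same argument applies with $q=0$. □

Thus each system keeps the convergence factor $|\zeta_i|$, and the condition on $u$ involves neither the number of shifts nor their separation.

We first apply the theorem with $p=0$. Let $F(\cdot)$ denote the field of values. From here on, $O(1)$ terms in asymptotic counts may depend on all parameters except $\varepsilon$ and $n$.

**Corollary 3.2.** *Let $\Omega\supseteq F(-A)$ be a given compact convex set with more than one point, and let $\alpha_i\in\mathbf C\setminus\Omega$. Let $g$ be the Green function of $\mathbf C\setminus\Omega$ with pole at infinity, and put $g_*=\min_ig(\alpha_i)$. For $0<\delta<1$, let $\mu_\delta$ be the distance from $\Omega$ to the curve $g=\delta g_*$. If $2uL<\mu_\delta$, then (2) is achieved with at most*

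$$\frac{\log(1/\varepsilon)}{(1-\delta)g_*}+O(1)\ \text{ cheap and }\ \frac{s\log(1/\varepsilon)}{\log(\mu_\delta/(2uL))}+O(1)\ \text{ exact products.}$$

*Proof.* Let $\psi$ map $|w|>1$ conformally onto $\mathbf C\setminus\Omega$ with $\psi(\infty)=\infty$, so that $g(\psi(w))=\log|w|$. Take $p=0$ and $\alpha(z)=\psi(e^{\delta g_*}/z)$. Then $P$ is analytic and nonsingular on the closed unit disc. On the unit circle,

$$\|P(z)^{-1}\|\le1/\mathrm{dist}(\alpha(z),\Omega)\le1/\mu_\delta.$$

By the maximum principle, (9) holds with $M=1/\mu_\delta$. The points $\zeta_i=e^{\delta g_*}/\psi^{-1}(\alpha_i)$ satisfy $|\zeta_i|\le e^{-(1-\delta)g_*}$. Apply Theorem 3.1 with $\varepsilon/2$ in place of $\varepsilon$. □

For discs, ellipses and intervals, $\chi$ is a polynomial of degree at most two. If $A\in\mathcal A_2$ and the shifts are positive, we may take $\Omega=[-L,0]$. Its level curves are confocal ellipses, and

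$$g_*=2\,\mathrm{arsinh}\,\kappa^{-1/2},\qquad\mu_\delta=L\sinh^2(\delta g_*/2)\ge\tfrac23\delta^2\alpha_1.\tag{11}$$

The inequality uses $\mathrm{arsinh}\,t\ge0.88\,t$ on $[0,1]$. The corollary therefore applies when $3u\kappa<\delta^2$, a condition of the kind familiar from iterative refinement for one system.

We now remove the restriction on $u$, using recurrences that damp rapidly varying errors.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $d\in\{1,2\}$, $A\in\mathcal A_d$, $0<\alpha_1<\dots<\alpha_s$, $\kappa=L/\alpha_1\ge1$ and $0<u\le1$. Then (2) can be achieved, storing $O(s)$ vectors, with at most*

$$C\kappa^{1/d}\log(\kappa/\varepsilon)\ \text{ cheap and }\ C\big(1+\Phi_d\log(\kappa/\varepsilon)\big)\ \text{ exact products,}$$

*where $\Phi_d$ is given by (4).*

*Proof.* Write $t=k(1-z)$, so that $H=t/(1+t)$ and $\mathrm{Re}\,t>0$ for $|z|<1$. Choose

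$$\alpha(z)=\frac{6L(1-z)}{z(2-z)}+\frac Lk\,\frac t{1+t}\quad(d=1),\qquad\alpha(z)=\frac{2L(1-z)^2}z+\frac L{k^2}\,\frac{t^2}{1+t}\quad(d=2).$$

In both cases $\chi=z\alpha$ is rational of bounded degree, is analytic in the disc, and has $\chi(0)\ne0$. We claim that (9) holds with $p=3$ and $M=2k^d/L$.

*The case $d=1$.* Let $0<|z|<1$ and $w=1-z$. The first term of $\alpha$ equals $6L/(w^{-1}-w)$. If $|w|<1$, this term has positive real part, so

$$\mathrm{Re}\,\alpha\ge(L/k)\,\mathrm{Re}\,H\ge(L/k)|H|^2,\qquad\|(A+\alpha I)^{-1}\|\le k/(L|H|^2).$$

If $|w|\ge1$, its modulus is at least $6L|w|/(1+|w|)\ge3L$. Then $|\alpha|\ge2L$ and $\|(A+\alpha I)^{-1}\|\le1/L$. Thus $\|zH^3P^{-1}\|\le k/L$ in the disc, and the maximum principle removes the factor $z$.

*The case $d=2$.* We have

$$\mathrm{Im}\frac{(1-z)^2}z=-(|z|^{-2}-1)\,\mathrm{Im}\,z,\qquad\mathrm{Im}\frac{t^2}{1+t}=-k\,(1-|1+t|^{-2})\,\mathrm{Im}\,z.$$

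So $\alpha(z)$ is nonreal for nonreal $z$ in the disc. It is positive on $(0,1)$. The estimate

$$|\alpha(z)|\ge L|1-z|^2(2/|z|-1)\tag{12}$$

gives $|\alpha|>L$ on $(-1,0)$. Hence $P$ is nonsingular in the disc.

Now let $|z|=1$ and $z\ne1$. If $\mathrm{Re}\,z\le0$, then (12) gives $|\alpha|\ge2L$, so $\|P^{-1}\|\le1/L$. If $\mathrm{Re}\,z\ge0$, then

$$k|\mathrm{Im}\,z|\ge|t|/\sqrt2\ge|H|/\sqrt2,\qquad1-|1+t|^{-2}\ge|H|^2,$$

so $|\mathrm{Im}\,\alpha|\ge L|H|^3/(\sqrt2k^2)$. Since $A$ is hermitian, $\|H^3P^{-1}\|\le2k^2/L$ in either case. The rational function $H^3P^{-1}$ therefore has no pole at $z=1$, and the maximum principle proves the claim.

*The number of steps.* On $(0,1]$ the function $\alpha$ is continuous, tends to infinity at $0$, and vanishes at $1$. So there are $\zeta_i\in(0,1)$ with $\alpha(\zeta_i)=\alpha_i$. From $\alpha(\zeta)\le7L(1-\zeta)^d/\zeta$ we get

$$1-\zeta_i\ge\kappa^{-1/d}/14.$$

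Also $H(\zeta_i)\ge(1-\zeta_i)/2$ and $\|P(\zeta_i)\|\le8L$. Provided $k\le(\kappa/\varepsilon)^2$, the bound (10), with $\varepsilon/2$ in place of $\varepsilon$, therefore gives (2) for some $N=O(\kappa^{1/d}\log(\kappa/\varepsilon))$. Here and in the rest of this proof, the implied constants are absolute.

*The choice of $k$.* We have $\theta=256uk^d$. Put

$$\varrho=s^d/(u\kappa),\qquad k_*=\big(512u\sqrt{1+\varrho}\big)^{-1/d}.$$

Then

$$\kappa^{1/d}/k_*=(512u\kappa)^{1/d}(1+\varrho)^{1/(2d)}=O(\Phi_d).\tag{13}$$

This is clear for $\varrho\le1$. For $\varrho>1$ the middle expression is $O(s\varrho^{-1/(2d)})=O(s/\log(2+\varrho))$.

If $k_*<1$, take $k=1$ and make all $N$ products exact, which (13) permits. Otherwise take $k=\lfloor\min\{k_*,(\kappa/\varepsilon)^2\}\rfloor$. Then $\theta^{-2}\ge4(1+\varrho)$, so Theorem 3.1 applies. By (13), the first term of (8) is $O(1+\Phi_d\log(\kappa/\varepsilon))$. The second is $O(s\log(\kappa/\varepsilon)/\log(2+\varrho))$. □

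## 4. Optimality

We now consider arbitrary deterministic methods. They may apply $A$ to any vectors and use any amount of storage and arithmetic.

The idea of the proof is that the $s$ solutions can be made eigenvectors of one contraction, all with the same nonzero eigenvalue. On the span of the queried vectors, that contraction is nilpotent. A determinant then forces this span to be large.

Let $D$ be an $r\times r$ diagonal matrix with positive entries $d_l$, let $h\in\mathbf R^r$ be a unit vector, and let $\nu=\sum_lh_l^2\delta_{d_l}$. We also write $D$ for $D\otimes I$. For $0<\rho<1$ and $t\ge0$ put

$$\sigma(t)=1-\rho^2\int\frac{d\nu(x)}{1+tx}.\tag{14}$$

**Lemma 4.1.** *Let $t_1,\dots,t_s\ge0$. Suppose that the functions $1/(1+t_ix)$ are linearly independent in $L^2(\nu)$, and that $|f(0)|\le\gamma\|f\|_{L^2(\nu)}$ on their span, where $\gamma\ge1$. Then there is $c>0$ such that the following holds for every integer $T\ge0$.*

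*Let $m=(r+1)(T+s)+1$ and let $f_0\in\mathbf C^m$ be a unit vector. Consider a deterministic procedure that makes at most $T$ products with an unknown matrix $B$ on $\mathbf C^r\otimes\mathbf C^m$ and returns $y_1,\dots,y_s$. For some hermitian $B$ with $(1-\rho)^2I\preceq B\preceq(1+\rho)^2I$,*

$$\max_i\big\|h\otimes f_0-(B+t_i\sigma(t_i)D)y_i\big\|\ge c\,(\rho/\gamma)^{T/s}.\tag{15}$$

*Proof.* Treat the outputs as $s$ further queries. Orthonormalize the queries as they arrive, discarding dependent ones, to obtain $v_1,v_2,\dots$. Their final span $Q$ contains the $y_i$ and has dimension at most $T+s$. Each $v_j$ consists of $r$ blocks in $\mathbf C^m$.

*Construction of $B$.* When $v_j$ arrives, choose a unit vector $f_j\in\mathbf C^m$ orthogonal to $f_0,\dots,f_{j-1}$ and to all blocks of $v_1,\dots,v_j$. The value of $m$ permits this. Answer with $(I-\rho S)(I-\rho S^*)v_j$, evaluated by the rules

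$$Sv_l=h\otimes f_l,\qquad S^*v_j=\sum_{l<j}\langle v_j,h\otimes f_l\rangle v_l.\tag{16}$$

Only vectors already chosen occur in this answer.

After the last query, embed $\mathbf C^m$ in $\ell^2$ and let $\mathcal H=\mathbf C^r\otimes\ell^2$. Extend $v_j\mapsto f_j$ to an isometry $J:\mathcal H\to\ell^2$ that maps $Q^\perp$ into $(\mathbf C^m)^\perp$. Then $J^*f_0=0$. For $a\in\mathbf C^r$ define $S_ax=a\otimes Jx$, so that $\|S_a\|=\|a\|$. By construction, $v_j$ is orthogonal to $S_aQ^\perp$ and to $S_av_l$ for $l\ge j$. Hence

$$S_a^*v_j\in\mathrm{span}\{v_1,\dots,v_{j-1}\}.\tag{17}$$

In particular, the isometry $S=S_h$ satisfies (16). The operator $B_\infty=(I-\rho S)(I-\rho S^*)$ lies between $(1-\rho)^2I$ and $(1+\rho)^2I$. Let $B$ be its compression to $\mathbf C^r\otimes\mathbf C^m$. Then $B$ has the same bounds, agrees with $B_\infty$ on $Q$, and reproduces all answers.

*The solutions in $\mathcal H$.* Put

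$$\sigma_i=\sigma(t_i),\qquad\phi_i=\rho(I+t_iD)^{-1}h,\qquad\psi_i=\phi_i/(\rho\sigma_i).$$

Since $\|\phi_i\|\le\rho<1$, there is a unique $z_i\in\mathcal H$ with

$$z_i=\psi_i\otimes f_0+\phi_i\otimes Jz_i.$$

It satisfies $S_a^*z_i=\langle\phi_i,a\rangle z_i$ for every $a$. Thus $(I-\rho S^*)z_i=\sigma_iz_i$, and

$$(B_\infty+t_i\sigma_iD)z_i=\sigma_i\big[(I+t_iD)z_i-\rho h\otimes Jz_i\big]=h\otimes f_0.$$

Let $\epsilon$ be the left side of (15) and put $\epsilon'=\epsilon/(1-\rho)^2$. Since $y_i\in Q$, we conclude that $\|y_i-z_i\|\le\epsilon'$.

*The determinant.* On the span of the functions $1/(1+t_ix)$, the functional $f\mapsto f(0)$ is represented by some $w\in L^2(\nu)$ with $\|w\|\le\gamma$. The vector $a=w(D)h/\gamma$ then has $\|a\|\le1$ and

$$\langle\phi_i,a\rangle=\lambda:=\rho/\gamma\qquad\text{for all }i.$$

By (17), $W=S_a^*|_Q$ is a nilpotent contraction on $Q$. Since $S_a^*z_i=\lambda z_i$, we have $\|(W-\lambda I)y_i\|\le2\epsilon'$.

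Let $\mu>0$ be the smallest singular value of $[\psi_1|\dots|\psi_s]$. Projection onto $\mathbf C^r\otimes f_0$ shows that $\|\sum\xi_iz_i\|\ge\mu\|\xi\|$ for $\xi\in\mathbf C^s$. We may assume $\sqrt s\,\epsilon'\le\mu/2$, since otherwise (15) holds for small $c$. Then the $y_i$ span an $s$-dimensional space on which

$$\|(W-\lambda I)y\|\le(4\sqrt s\,\epsilon'/\mu)\|y\|.$$

The matrix $V=(I-\lambda W)^{-1}(W-\lambda I)$ is a contraction, because its factors commute and

$$\|(I-\lambda W)y\|^2-\|(W-\lambda I)y\|^2=(1-\lambda^2)(\|y\|^2-\|Wy\|^2)\ge0.$$

At least $s$ of its singular values are at most $4\sqrt s\,\epsilon'/(\mu(1-\lambda))$. Since $W$ is nilpotent,

$$\lambda^{T+s}\le\lambda^{\dim Q}=|\det V|\le\Big(\frac{4\sqrt s\,\epsilon'}{\mu(1-\lambda)}\Big)^s.$$

This proves (15). □

The next lemma shows that $\gamma=2$ is possible with a matrix $D$ whose condition number is only $O(s^2)$.

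**Lemma 4.2.** *There is a probability measure $\omega$ on $[1/(36s^2),1]$, with infinite support, such that $|f(0)|\le2\|f\|_{L^2(\omega)}$ whenever $f(x)=\sum_{i=1}^sc_i/(1+t_ix)$ and $t_i\in[0,1]$.*

*Proof.* Let $\xi_0=1/(6s)$ and $x(\xi)=(\xi_0^2-\xi^2)/(1-\xi^2)$. This function maps the imaginary axis into $[\xi_0^2,1]$ and maps $\xi_0$ to $0$. Let $\omega$ be the image under $x$ of the Poisson measure of the right half-plane at $\xi_0$.

The poles of $f(x(\xi))$ are among the points $\pm\xi_i$, where

$$\xi_i=\sqrt{(1+t_i\xi_0^2)/(1+t_i)}\ge1/\sqrt2.$$

So $f(x(\xi))\prod_i(\xi_i-\xi)/(\xi_i+\xi)$ is bounded and analytic in the right half-plane. The product has modulus one on the imaginary axis, and at $\xi_0$ it is at least $1-2\sqrt2\,s\xi_0\ge\frac12$. Poisson's formula gives

$$\tfrac12|f(0)|\le\int|f|\,d\omega\le\|f\|_{L^2(\omega)}.\qquad\square$$

**Theorem 4.3.** *Fix $L$, $0<u\le1$ and $0<\alpha_1<\dots<\alpha_s$. Suppose that a deterministic method achieves (2) for every dimension, every $A\in\mathcal A_2$, every $b$, and all cheap products obeying (3). Suppose it uses at most $T$ exact products and at most $T_{\rm tot}\le\infty$ products in all. Then*

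$$T_{\rm tot}\ge\frac{\log(1/\varepsilon)}{2\,\mathrm{arsinh}\,\kappa^{-1/2}}-O(1),\qquad T\ge\tfrac12\sqrt{u\kappa}\,\log(1/\varepsilon)-O(1).\tag{18}$$

*If $162s^2\alpha_s\le L$, then also*

$$T\ge\frac{s\log(1/\varepsilon)}{\log\big(4+360s^2\alpha_s/(uL)\big)}-O(1).\tag{19}$$

The bounds (18) concern one system and are of classical type [12]. The new bound is (19).

*Proof.* For (18), use Lemma 4.1 for one system, with $r=1$, $D=1$, $t_1=0$ and $\gamma=1$. Given $\Lambda\in\{L,uL\}$, define $\rho$ by $\log(1/\rho)=2\,\mathrm{arsinh}\sqrt{\alpha_1/\Lambda}$, and put

$$A=\alpha_1(1-\rho)^{-2}B-\alpha_1I,\qquad b=h\otimes f_0.$$

Then $0\preceq A\preceq\Lambda I$. For $\Lambda=L$, answer all products exactly. For $\Lambda=uL$, answer every cheap product by $0$, which satisfies (3). In each case (15) gives the assertion, the second time using $\mathrm{arsinh}\,t\le t$.

For (19), let

$$\beta=2\alpha_s,\qquad\rho=\min\{\tfrac12,\;uL/(180s^2\alpha_s)\}.$$

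First define $\sigma$ by (14) with the measure $\omega$ of Lemma 4.2. The function $t\sigma(t)$ is continuous and strictly increasing, vanishes at $0$, and is at least $\frac34$ at $1$. So there are distinct $t_i\in(0,1]$ with $\beta t_i\sigma(t_i)=\alpha_i$.

By Carathéodory's theorem, some finitely supported probability measure $\nu$ on $[1/(36s^2),1]$ gives the same integrals as $\omega$ to the functions $1/(1+t_ix)$ and to their pairwise products, including squares. This preserves the numbers $\sigma(t_i)$ and the Gram matrix. Hence Lemma 4.1 applies to $\nu$ with $\gamma=2$. Put

$$A=\beta D^{-1/2}BD^{-1/2},\qquad b=D^{-1/2}(h\otimes f_0).$$

Then $A\succeq0$, and

$$\|A\|\le36s^2\beta(1+\rho)^2\le L,\qquad\|A-\beta D^{-1}\|\le36s^2\beta(2\rho+\rho^2)\le uL.$$

We may therefore answer every cheap product by $\beta D^{-1}v$, which does not involve $B$. An exact product costs one product with $B$. With $y_i=\beta D^{-1/2}x_i$,

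$$D^{1/2}\big(b-(A+\alpha_iI)x_i\big)=h\otimes f_0-(B+t_i\sigma(t_i)D)y_i.$$

Since $\|D\|\le1$ and $\|b\|\le6s$, (2) and (15) imply $6s\varepsilon\ge c(\rho/2)^{T/s}$. This gives (19). □

**Corollary 4.4.** *Consider $\mathcal A_2$ with $0<\alpha_1<\dots<\alpha_s\le2\alpha_1$ and $\kappa\ge324s^2$. Compare the methods of Theorem 4.3 by the coefficient of $\log(1/\varepsilon)$ in their counts as $\varepsilon\to0$.*

*(i) For every $0<u\le1$, the optimal coefficient has order $\Phi_2$ for exact products and order $\sqrt\kappa$ for all products. The method of Theorem 3.3 attains both, up to absolute constants.*

*(ii) Let the parameters vary so that $u\kappa\to0$ and $\log s=o(\log(1/(u\kappa)))$. Then the two optimal coefficients are*

$$\frac{(1+o(1))\,s}{\log(1/(u\kappa))}\qquad\text{and}\qquad\frac{1+o(1)}{2\,\mathrm{arsinh}\,\kappa^{-1/2}},$$

*and the method of Corollary 3.2 attains both.*

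*Proof.* The hypothesis of (19) holds, and its denominator is at most $\log(4+720s^2/(u\kappa))$. Also $\Phi_2=O(\sqrt\kappa)$. So (i) follows from Theorems 3.3 and 4.3.

For (ii), take $\delta=1/\log(1/(u\kappa))$ and use (11). The coefficient for exact products is at most $s/\log(\delta^2/(3u\kappa))$, which matches (19) up to a factor $1+o(1)$. It is also $o(1/g_*)$, because $sg_*\le2s/\sqrt\kappa\le\frac19$. The total coefficient is therefore $(1+o(1))/g_*$, which matches (18). □

## 5. Application in QCD

For Wilson fermions one solves $(m_iI-D)x_i=b$ for several masses, where $D$ now denotes the hopping matrix [9]. Suppose that $m_0<\min_im_i$ exceeds the spectral radius of $D$, and that $\|(\xi I-D)^{-1}\|\le M$ for $|\xi|=m_0$. Take $A=-D$, $\chi=m_0$ and $p=0$. Then $\zeta_i=m_0/m_i$, and Algorithm 3.1 is the hopping parameter expansion with the corrections $f_j$ added. Theorem 3.1 applies whenever $2uLM<1$. The matrices $m_iI-D$ need not be positive real.

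As an illustration of (8), take five masses with $1-\zeta_i^2\ge10^{-2}$, and let $L=8$, $M=100$, $u=10^{-7}$ and $\varepsilon=10^{-14}$. Then at most 19 exact products are used for all five systems together, however many steps are taken. These are sample parameters, not measurements.

For staggered fermions, the odd-even reduced matrix is a positive shift of a hermitian positive semidefinite matrix. The shifted systems of the rational hybrid Monte Carlo method [5] thus fall under Theorem 3.3 with $d=2$, even when the condition number exceeds $1/u$.

The results have three limits. First, our recurrences need spectral bounds in advance and do not adapt to the spectrum as CG and GMRES do. Second, the analysis counts products in the model (3). Rounding errors in the vector updates and in the small matrices $G$ and $U$, which can be very ill conditioned, are not covered, and we report no timings. Third, we have proved optimality only for deterministic methods on hermitian matrices, under the hypotheses of Corollary 4.4. We do not know whether $\Phi_1$ is optimal for positive real systems.

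## References

[1] R. Babich, M. A. Clark, B. Joó, G. Shi, R. C. Brower, and S. Gottlieb, *Scaling lattice QCD beyond 100 GPUs*, arXiv:1109.2935, 2011.

[2] A. Bouras and V. Frayssé, *Inexact matrix-vector products in Krylov methods for solving linear systems: A relaxation strategy*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 660–678.

[3] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[4] M. A. Clark, R. Babich, K. Barros, R. C. Brower, and C. Rebbi, *Solving lattice QCD systems of equations using mixed precision solvers on GPUs*, Comput. Phys. Comm., 181 (2010), pp. 1517–1528.

[5] M. A. Clark, D. Howarth, J. Tu, M. Wagner, and E. Weinberg, *Maximizing the bang per bit*, arXiv:2302.09224, 2023.

[6] I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order*, Ann. of Math., 158 (2003), pp. 679–710.

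[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] M. Eiermann, W. Niethammer, and R. S. Varga, *A study of semiiterative methods for nonsymmetric systems of linear equations*, Numer. Math., 47 (1985), pp. 505–533.

[9] A. Frommer and U. Glässner, *Restarted GMRES for shifted linear systems*, SIAM J. Sci. Comput., 19 (1998), pp. 15–26.

[10] B. Jegerlehner, *Krylov space solvers for shifted linear systems*, arXiv:hep-lat/9612014, 1996.

[11] G. N. Nair and R. J. Evans, *Stabilizability of stochastic linear systems with finite feedback data rates*, SIAM J. Control Optim., 43 (2004), pp. 413–436.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] J. Osborn, *Initial guesses for multi-shift solvers*, arXiv:0810.1081, 2008.

[14] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

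[15] G. L. G. Sleijpen and H. A. van der Vorst, *Reliable updated residuals in hybrid Bi-CG methods*, Computing, 56 (1996), pp. 141–163.

[16] S. Trimpe and R. D'Andrea, *Event-based state estimation with variance-based triggering*, IEEE Trans. Automat. Control, 59 (2014), pp. 3266–3281.

[17] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 125–153.

[18] D. V. Voiculescu, K. J. Dykema, and A. Nica, *Free Random Variables*, American Mathematical Society, Providence, RI, 1992.
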